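\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\edf}{\widehat{\mathbb{F}}_m}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\Es}{\E_{\mathrm{sel}}}
\DeclareMathOperator{\tr}{tr}

\title{On empirical processes of correlated Gaussian variables: a spectral comparison inequality and the exact scope of the functional central limit theorem}
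\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Gaussian vector with standard coordinates and an arbitrary correlation matrix. We prove that its empirical process, with the linear term removed, is dominated in $L^p$ by the empirical process of an i.i.d.\ sample weighted by the eigenvalues of the matrix. The inequality holds uniformly over any class of functions, with a constant depending only on $p\in(1,\infty)$. It determines the exact scope of the functional central limit theorem of Delattre and Roquain. Under their vanishing second order assumption, and without their fourth order condition, that theorem extends from half-lines to a class of functions if and only if the class is Donsker and satisfies a multiplier bound for i.i.d.\ data. Under a much weaker spectral assumption, we obtain convergence for the usual entropy classes and in all Chibisov--O'Reilly weighted norms. An application is given to the false discovery proportion.
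\end{abstract}

\noindent\textbf{AMS classification:} Primary 60F17; secondary 60E15, 62G30.\\
\textbf{Keywords:} empirical process, Gaussian triangular arrays, Donsker class, convex order, Hermite polynomials, false discovery proportion.

\section{Introduction}

\subsection{Motivation and background}

In large-scale multiple testing, error criteria such as the false discovery proportion (FDP) of the Benjamini--Hochberg (BH) procedure \cite{BH} are functionals of empirical distribution functions (e.d.f.) of correlated $p$-values. The correlations rarely come from a stationary sequence, so the classical limit theorems for Gaussian subordination \cite{DT,CM} do not apply. Delattre and Roquain \cite{DR} proved a functional central limit theorem for the e.d.f.\ of a Gaussian vector under conditions that involve no ordering of the coordinates.

Their theorem concerns half-lines and the uniform norm. This norm says little about very small thresholds, and it does not cover statistics indexed by richer families of functions. For independent data, such questions are answered by the general theory of empirical processes. The purpose of this paper is to transfer that theory to Gaussian vectors with arbitrary correlations.

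\subsection{Presentation of the main result}

For each $m$, let $Y=(Y_1,\dots,Y_m)$ be a centered Gaussian vector whose covariance matrix $\Gamma=\Gamma^{(m)}$ has unit diagonal and eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$. Let $Z,Z_1,Z_2,\dots$ be i.i.d.\ with law $\mu=\mathcal N(0,1)$ and density $\phi$. Following \cite{DR}, put $\Phi(z)=\P(Z\ge z)$ and
\[
\edf(t)=\frac1m\sum_{i=1}^m\ind{\Phi(Y_i)\le t},\qquad \gamma_m=\frac1{m^2}\sum_{i\ne j}\Gamma_{ij},\qquad r_m=(m^{-1}+|\gamma_m|)^{-1/2}.
\]
Theorem~3.1 of \cite{DR} states that $r_m(\edf(t)-t)$ converges to a continuous Gaussian process provided that
\begin{align}
&r_m^2m^{-2}\textstyle\sum_{i\ne j}\Gamma_{ij}^2\to0,\tag{V}\label{V}\\
&r_m^{4+\eps}m^{-2}\textstyle\sum_{i\ne j}\Gamma_{ij}^4\to0\quad\text{for some }\eps>0,\tag{$H_1$}\label{H1}\\
&m\gamma_m\to\theta\in[-1,+\infty].\tag{$H_2$}\label{H2}
\end{align}
It also gives convergence under a second set of assumptions, recalled in Section~\ref{sec:ex}.

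For a centered function $f$, let $f^\circ(x)=f(x)-x\,\E[Zf(Z)]$. Our main result is that, for every $\Gamma$, every countable class $\F$ of centered functions and every $p\in(1,\infty)$,
\begin{equation}\label{main}
\Big\|\sup_{f\in\F}\Big|\sum_{i=1}^mf^\circ(Y_i)\Big|\Big\|_p\le C_p\Big\|\sup_{f\in\F}\Big|\sum_{k=1}^m\lambda_kf(Z_k)\Big|\Big\|_p .
\end{equation}
No entropy condition is placed on $\F$, and $\Gamma$ may be singular. Tightness under dependence is thereby reduced to tightness for a weighted i.i.d.\ sample. This has three consequences.
\begin{itemize}
\item[(i)] We characterize the classes $\F$ for which the theorem of \cite{DR} holds under \eqref{V} and \eqref{H2} alone (Theorem~\ref{thm:iff}). Half-lines are among them, so \eqref{H1} is superfluous, as its authors suspected.
\item[(ii)] Condition \eqref{V} can be relaxed to a condition on the top eigenvalue for all classes with a finite uniform or bracketing entropy integral. Under a Lorentz-norm bound on the spectrum, \emph{every} Donsker class is allowed (Theorem~\ref{thm:gen}).
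\item[(iii)] The e.d.f.\ converges in weighted uniform norms under the same integral test as for independent data (Corollary~\ref{cor:COR}).
\end{itemize}

\subsection{Relation to existing literature}

For general correlation matrices, Azriel and Schwartzman \cite{AS} characterized the consistency of $\edf$. With $x_m=m^{-1}(\sum_{i,j}|\Gamma_{ij}|)^{1/2}$, Hou \cite{Hou} bounded $\E\sup_t|\edf(t)-t|$ by $16x_m^{2/3}$. Huo and Shimizu \cite{HS} reached the order $x_m$ up to a logarithmic factor, and treated classes that are small enough for chaining in $L^2$. For half-lines, \eqref{main} gives the order $x_m$ itself. Function-indexed limit theorems for stationary Gaussian sequences were obtained under entropy conditions in \cite{Arc,BenH,Buc}. We are not aware of an earlier inequality of the form \eqref{main}, or of a necessary and sufficient condition on the class in the setting of \cite{DR}.

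Several ingredients of the proof have precedents. Removing the linear term and expanding Gaussian conditional means in Hermite polynomials both come from \cite{DR}. Our selection of nearly independent coordinates is inspired by restricted invertibility \cite{BT} and randomly pivoted Cholesky factorization \cite{CETW}; for stationary sequences, decimation plays a related role in \cite{MPZ}. Inequality \eqref{doob} below is the $L^2$ argument for the noncommutative dual Doob inequality, see \cite{Jun}. Comparing an adapted sequence having controlled conditional densities with an independent one is the idea of the coupling lemma of \cite{HRS}, and the replacement of terms one at a time in the convex order is classical \cite{KW}. The new points are a selection whose weights are bounded by the rounded eigenvalues, and a Poisson domination that tolerates unbounded conditional densities.

\subsection{Organization of the paper}

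Section~\ref{sec:prel} deals with covariances and finite-dimensional laws. The results are stated and illustrated in Section~\ref{sec:main}, and applied to multiple testing in Section~\ref{sec:appli}. Inequality \eqref{main} is proved in Section~\ref{sec:proof} and the limit theorems in Section~\ref{sec:limit}. The appendices contain auxiliary estimates and the results that we quote.

\section{Preliminaries: covariance and finite-dimensional laws}\label{sec:prel}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, so that $|\lambda|=|\Gamma|\ge\sqrt m$. The norms of $L^p(\P)$ and $L^p(\mu)$ are $\|\cdot\|_p$ and $\|\cdot\|_{p,\mu}$, and $\|x\|_\F=\sup_{f\in\F}|x(f)|$. Let $(h_\ell)_{\ell\ge0}$ be the orthonormal Hermite polynomials, and let $c_\ell(f)=\E[f(Z)h_\ell(Z)]$. We realize $Y_i=\langle u_i,G\rangle$, where $G$ is standard Gaussian in $\R^m$ and $u_i$ is the $i$th column of $\Gamma^{1/2}$. Then $|u_i|=1$ and $\sum_iu_iu_i^T=\Gamma$.

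Our most general assumption is that, for some sequence $s_m>0$,
\begin{equation}\label{S}\tag{S}
\lambda_1/s_m\to0\qquad\text{and}\qquad s_m^{-2}\sum_{i,j}\Gamma_{ij}^\ell\to\kappa_\ell<\infty\quad\text{for every }\ell\ge1 .
\end{equation}
It implies $|\lambda|=O(s_m)$ and $0\le\kappa_\ell\le\kappa_2$ for $\ell\ge2$. With $s_m^2=|\Gamma|^2+\sum_{i,j}\Gamma_{ij}$, the second requirement always holds along a subsequence. For centered $f,g\in L^2(\mu)$, set
\begin{equation}\label{K}
\G_m(f)=s_m^{-1}\sum_{i=1}^mf(Y_i),\qquad K(f,g)=\sum_{\ell\ge1}\kappa_\ell c_\ell(f)c_\ell(g).
\end{equation}

Suppose that \eqref{V} and \eqref{H2} hold, and take $s_m=m/r_m\ge\sqrt m$. Then \eqref{V} reads
\begin{equation}\label{Vspec}
\sum_k(\lambda_k-1)^2=o(s_m^2).
\end{equation}
Hence \eqref{S} holds, with $\kappa_1=(1+\theta)/(1+|\theta|)$ and $\kappa_\ell=1/(1+|\theta|)$ for $\ell\ge2$. The covariance becomes
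\begin{equation}\label{Ktheta}
K(f,g)=\frac{\E[f(Z)g(Z)]+\theta\,c_1(f)c_1(g)}{1+|\theta|},
\end{equation}
to be read as $c_1(f)c_1(g)$ when $\theta=+\infty$.

\begin{proposition}\label{prop:fidi}
Under \eqref{S}, the finite-dimensional laws of $\G_m$ converge to those of a centered Gaussian process with covariance $K$.
\end{proposition}

\begin{proof}
The variable $\G_m(h_\ell)$ is the multiple Wiener--It\^o integral of $g_\ell=(\ell!)^{-1/2}s_m^{-1}\sum_iu_i^{\otimes\ell}$, and its variance tends to $\kappa_\ell$. Fix $1\le r<\ell$ and let $A=(\Gamma_{ij}^r)$, $B=(\Gamma_{ij}^{\ell-r})$. By Schur's product theorem, $0\preceq A\preceq\lambda_1I_m$. Therefore
\[
(\ell!)^2|g_\ell\otimes_rg_\ell|^2=s_m^{-4}\tr(ABAB)\le s_m^{-4}|AB|^2\le s_m^{-4}\lambda_1^2|\Gamma|^2\to0 .
\]
By (F1) in Appendix~\ref{app:quoted}, $(\G_m(h_\ell))_{1\le\ell\le L}$ converges to independent $\mathcal N(0,\kappa_\ell)$ variables. The part of $\G_m(f)$ of order larger than $L\ge1$ has variance at most $s_m^{-2}|\Gamma|^2\sum_{\ell>L}c_\ell(f)^2$. This is uniformly small for large $L$, and the result follows by linearity.
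\end{proof}

\section{Main result}\label{sec:main}

\subsection{Statement}

\begin{theorem}\label{thm:comp}
For every $p\in(1,\infty)$ there is a constant $C_p$ such that \eqref{main} holds for all $m\ge1$, all $m\times m$ correlation matrices $\Gamma$ and all countable classes $\F$ of centered functions in $L^p(\mu)$.
\end{theorem}

\begin{remark}
The two sums in \eqref{main} have the same law when $\Gamma$ is block diagonal with all-ones blocks and $f=f^\circ$ for all $f\in\F$. They also have the same law for every $\Gamma$ when $\F=\{h_2\}$. The linear term has to be removed: if $\Gamma_{ij}=\rho>0$ for $i\ne j$, then $\|\sum_iY_i\|_2\ge m\sqrt\rho$, whereas $\|\sum_k\lambda_kZ_k\|_2\sim m\rho$.
\end{remark}

Call $\F$ \emph{admissible} if it is a countable class of centered functions in $L^2(\mu)$ whose envelope $F=\sup_{f\in\F}|f|$ is finite everywhere. Countability only serves to avoid questions of measurability. The class is \emph{Donsker} if $n^{-1/2}\sum_{k\le n}f(Z_k)$ converges weakly in $\ell^\infty(\F)$ to a tight limit. We also consider the following condition, in which $a$ ranges over finitely supported nonnegative sequences:
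\begin{equation}\label{M}\tag{M}
\text{the variables }\Big\|\sum_ka_kf(Z_k)\Big\|_\F,\ |a|\le1,\text{ are bounded in probability.}
\end{equation}

\begin{theorem}\label{thm:iff}
For an admissible class $\F$, the following are equivalent.
\begin{itemize}
\item[(a)] For every sequence $(\Gamma^{(m)})$ satisfying \eqref{V} and \eqref{H2}, the process $(r_m/m)\sum_if(Y_i)$ converges weakly in $\ell^\infty(\F)$ to a tight centered Gaussian process with covariance \eqref{Ktheta}.
\item[(b)] The class $\F$ is Donsker and satisfies \eqref{M}.
\end{itemize}
\end{theorem}

The next result does not require \eqref{V}, so that Hermite terms of all orders may depend on the correlations in the limit. As usual, $N$ and $N_{[\,]}$ denote covering and bracketing numbers, and $Q$ ranges over finitely supported probability measures.

\begin{theorem}\label{thm:gen}
Assume \eqref{S} and let $\F$ be admissible. In each of the following cases, $\G_m$ converges weakly in $\ell^\infty(\F)$ to a tight centered Gaussian process $\Z$ with covariance \eqref{K}.
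\begin{itemize}
\item[(i)] The class $\F$ is Donsker and $\sum_k\lambda_k/\sqrt k=O(s_m)$.
\item[(ii)] The envelope $F$ is in $L^2(\mu)$, and one of the integrals
\[
\int_0^1\sup_Q\sqrt{\log N(\eps\|F\|_{2,Q},\F,L^2(Q))}\,d\eps,\qquad\int_0^1\sqrt{\log N_{[\,]}(\eps,\F,L^2(\mu))}\,d\eps
\]
is finite.
\end{itemize}
\end{theorem}

We now return to the e.d.f. Let $f_t=\ind{\Phi(\cdot)\le t}-t$, so that $c_1(f_t)=\phi(\Phi^{-1}(t))$ and $\G_m(f_t)=(m/s_m)(\edf(t)-t)$.

\begin{corollary}\label{cor:COR}
Let $q$ be continuous and positive on $(0,1)$, symmetric about $1/2$ and nondecreasing on $(0,1/2]$. Suppose that
\begin{equation}\label{COR}
\int_0^{1/2}t^{-1}\exp\big(-c\,q(t)^2/t\big)\,dt<\infty\qquad\text{for every }c>0 .
\end{equation}
Then, under \eqref{S}, the process $(m/s_m)(\edf(t)-t)/q(t)$ converges weakly in $\ell^\infty(0,1)$ to the tight process $\Z(f_t)/q(t)$. In particular, this holds with $m/s_m=r_m$ under \eqref{V} and \eqref{H2}.
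\end{corollary}

The choice $q\equiv1$ gives Theorem~3.1 of \cite{DR} without \eqref{H1}. Condition \eqref{COR} cannot be weakened, since by the Chibisov--O'Reilly theorem it is already necessary when $\Gamma=I_m$ (see \cite{OR,CCHM}).

\subsection{Examples}\label{sec:ex}

\paragraph{Factor models.}
Let $\Gamma=(1-\rho_m)I_m+\rho_mPHP^T$ be the model of \cite[Section~3.2]{DR}, where $P$ has a fixed number $k$ of columns and $|\rho_m|\le1$. It contains the equi-correlated model. It is shown there that \eqref{V} amounts to $r_m\rho_m\to0$, and convergence of the e.d.f.\ is obtained when $r_m^{2+\delta}\rho_m^2\to0$ for some $\delta>0$. All but $k$ eigenvalues are at most $2$, so $\sum_j\lambda_j/\sqrt j\le k\lambda_1+4\sqrt m$. By Theorem~\ref{thm:gen}(i), $r_m\rho_m\to0$ and \eqref{H2} suffice for every admissible Donsker class.

\paragraph{The second set of assumptions of \cite{DR}.}
These assumptions are $r_m^{2+\eps}m^{-2}\sum_{i\ne j}\Gamma_{ij}^2\to0$ and $m\gamma_m^{1+\eps}\to\infty$, for some $\eps>0$. They imply \eqref{V}, \eqref{H2} and $x:=|\lambda|/m=o(r_m^{-1-\eps/2})$. Splitting the sum at $k=\lceil x^{-2}\rceil$ and using the Cauchy--Schwarz inequality for the first part, we get
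\[
\sum_k\lambda_k/\sqrt k\le Cmx\sqrt{\log(e/x)}=o(m/r_m).
\]
So the conclusion again holds for every admissible Donsker class.

\paragraph{A bounded spectral moment.}
If $\tr\Gamma^{2+\eps}=O(m)$, then $\lambda_1=o(\sqrt m)$, and H\"older's inequality gives $\sum_k\lambda_k/\sqrt k=O(\sqrt m)$. Theorem~\ref{thm:gen}(i) thus applies to every admissible Donsker class as soon as the limits $\kappa_\ell$ exist. Such matrices need not satisfy \eqref{V}, be invertible or have any local structure.

\paragraph{A Donsker class for which the limit theorem fails.}
Condition \eqref{M} is not automatic. This reflects the gap between $L_2$ and $L_{2,1}$ in the multiplier central limit theorem \cite{LT86}. For $N\ge2$, split $\R$ into $N^2$ cells of equal $\mu$-measure. Let $\F_N$ consist of the functions $\sum_{r\le N}r^{-1/2}\mathbf 1_{I_r}$, centered, where $I_1,\dots,I_N$ are distinct cells.

Let $x$ be the vector of centered cell counts of $Z_1,\dots,Z_n$. Its $\ell^1$ and $\ell^4$ norms satisfy $|x|_1\le2n$ and $\E|x|_4^4\le n+3n^2/N^2$. Treating $r\le n$ and $r>n$ separately, we find
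\[
\E\Big\|\sum_{k\le n}f(Z_k)\Big\|_{\F_N}\le3(n\wedge N)^{1/4}\E|x|_4+n^{-1/2}\E|x|_1\le7\sqrt n .
\]
Now put $H_N=\sum_{k\le N}1/k$ and $a_k=(kH_N)^{-1/2}$ for $k\le N$. With probability at least $1/2$, the points $Z_1,\dots,Z_N$ lie in distinct cells, and then $\|\sum_ka_kf(Z_k)\|_{\F_N}\ge\sqrt{H_N}-2$.

Choose $N_j$ with $H_{N_j}\ge16^j$ and let $\F=\bigcup_j2^{-j}\F_{N_j}$. Each $\F_{N_j}$ is finite, so the first bound shows that $\F$ is Donsker. The second bound shows that \eqref{M} fails. Hence Theorem~\ref{thm:iff}(a) fails for this uniformly bounded class, and the spectral condition in Theorem~\ref{thm:gen}(i) cannot simply be dropped.

\section{Application to multiple testing}\label{sec:appli}

Suppose that we observe $X=\delta+Y$, where $\delta\in\R^m$ is arbitrary. Let $\mathcal H_0=\{i:\delta_i=0\}$, $m_0=\#\mathcal H_0$ and $p_i=\Phi(X_i)$. The BH procedure at level $\alpha\in(0,1)$ rejects the hypotheses with $p_i\le\hat t$, where $\hat t=\alpha R/m$ and $R$ is the number of rejections. When $R\ge1$, its FDP is $V(\hat t)/R$, with $V(t)=\#\{i\in\mathcal H_0:p_i\le t\}$.

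The delta method used in \cite{DR} requires $\hat t$ to have a positive limit. Theorem~\ref{thm:comp} gives a non-asymptotic expansion that also covers sparse signals.

\begin{corollary}
There is an absolute constant $C$ such that, for all $m,\Gamma,\delta,\alpha$ and $x>0$, the following holds with probability at least $1-Cx^{-3/2}$. Either $R=0$, or
\[
\Big|\mathrm{FDP}-\frac{\alpha m_0}m-\frac{\phi(\Phi^{-1}(\hat t))}R\sum_{i\in\mathcal H_0}Y_i\Big|\le x\,|\Gamma|\sqrt{\frac{\alpha\log\log(e^e/\hat t)}{mR}} .
\]
\end{corollary}

\begin{proof}
Let $q_0(t)=(t\log\log(e^e/t))^{1/2}$. Apply Theorem~\ref{thm:comp} with $p=3/2$ to $(Y_i)_{i\in\mathcal H_0}$ and to the functions $f_t/q_0(t)$, with $t\in(0,1]$ rational. The correlation matrix of this subvector has Frobenius norm at most $|\Gamma|$. By Lemma~\ref{lem:tail}(b) and right-continuity,
\[
\Big\|\sup_{0<t\le1}\frac{|V(t)-m_0t-\phi(\Phi^{-1}(t))\sum_{i\in\mathcal H_0}Y_i|}{q_0(t)}\Big\|_{3/2}\le C|\Gamma| .
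\]
Use Markov's inequality, take $t=\hat t$ and divide by $R$.
\end{proof}

For instance, when $|\Gamma|^2=O(m)$ and $\alpha$ is fixed, the remainder vanishes as soon as $R/\log\log m\to\infty$.

\section{Proof of Theorem~\ref{thm:comp}}\label{sec:proof}

\subsection{Reduction and additional notation}

By monotone convergence we may assume that $\F$ is finite. We view it as a single map $\f:\R\to\R^\F$, equip $\R^\F$ with the supremum norm $\|\cdot\|$, and put $F=\|\f\|$. In this section, $C$ denotes constants depending only on $p$. Set
\[
p'=\frac p{p-1},\qquad\bar p=p\wedge2,\qquad p_*=p\vee p',\qquad\eta=(32p_*)^{-2},
\]
and, with independent random signs $\eps_k$,
\[
n_k=\lfloor\lambda_k\rfloor+1,\qquad N_k=n_1+\dots+n_k,\qquad T=T(\f)=\Big\|\sum_{k=1}^mn_k\eps_k\f(Z_k)\Big\|_p .
\]
By Lemma~\ref{lem:indep}(a) and (d), it is enough to prove that
\begin{equation}\label{goal}
\Big\|\sum_i\f(Y_i)\Big\|_p\le CT\qquad\text{when }c_0(f)=c_1(f)=0\text{ for all }f\in\F .
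\end{equation}
We first write the sum as an average of weighted sums along which each variable is only slightly predictable from the preceding ones. We then compare each of these sums with a Poisson sum.

\subsection{Selection of nearly independent coordinates}

\begin{proposition}\label{prop:sel}
There is a random sequence $(j_k,w_k)_{k\le\bar k}$, with $\bar k\le m$, $j_k\in\{1,\dots,m\}$ and $0<w_k\le n_k$, which takes finitely many values and has the following properties. Let $b_k$ be the orthogonal projection of $u_{j_k}$ on the span of $u_{j_1},\dots,u_{j_{k-1}}$, and let $D_k=\sum_{l\le k\wedge\bar k}w_lb_lb_l^T$. Denote by $\Es$ the expectation over the sequence. Then
\begin{itemize}
\item[(i)] $|b_k|^2\le\eta$ for all $k\le\bar k$;
\item[(ii)] $\Es\sum_{k\le\bar k}w_k\ind{j_k=i}=\eta/2$ for all $i\le m$;
\item[(iii)] $(\Es|D_k|^4)^{1/4}\le C\min\big(|n|,\sqrt{n_1N_k}\big)$ for all $k\le m$.
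\end{itemize}
\end{proposition}

\begin{proof}
\emph{The procedure.} Given an ordering of $\{1,\dots,m\}$, scan the indices once, in rounds. At the start of round $k$, the indices $j_1,\dots,j_{k-1}$ have been chosen. Let $P_{k-1}$ be the orthogonal projection on the span of the corresponding vectors, with $P_0=0$. Resume the scan. An index $i$ is \emph{kept}, and put in the block $B_k$, if $|P_{k-1}u_i|^2\le\eta$. Otherwise it is \emph{discarded}. The round ends when $\#B_k=n_k$ or when the list is exhausted. If $B_k\ne\emptyset$, draw $j_k$ uniformly from $B_k$. Let $\bar k$ be the number of nonempty blocks. Property (i) holds by construction.

\emph{Each initial segment is well covered.} Let $I$ be an initial segment of the ordering that contains a discarded index, and suppose that the last such index is discarded in round $k+1$. Then $B_1,\dots,B_k$ are full and contained in $I$. Every discarded $i\in I$ satisfies $|P_ku_i|^2>\eta$, and $P_k$ has rank at most $k$. Hence
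\[
\eta\,\#\{i\in I\text{ discarded}\}\le\tr(P_k\Gamma)\le\lambda_1+\dots+\lambda_k\le N_k\le\#\{i\in I\text{ kept}\}.
\]
So, whatever the draws, at least a proportion $\eta/(1+\eta)\ge\eta/2$ of every initial segment is kept.

\emph{Choice of the ordering.} Given a probability vector $(\omega_i)_{i\le m}$, order the indices by decreasing $\omega_i$. Summation by parts gives $\sum_i\omega_i\ind{i\text{ kept}}\ge\eta/2$. Apply the minimax theorem to the finite game in which one player chooses an ordering, the other chooses an index $i$, and the payoff is the probability that $i$ is kept. It yields a random ordering for which
\[
\pi_i:=\P(i\text{ kept})\ge\eta/2\qquad\text{for all }i .
\]
Use this ordering and put $w_k=\eta\,\#B_k/(2\pi_{j_k})\le\#B_k\le n_k$. Since $j_k$ is uniform on $B_k$ given the past, the left side of (ii) equals $\eta(2\pi_i)^{-1}\sum_k\P(i\in B_k)=\eta/2$.

\emph{Proof of (iii).} Let
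\[
A_k=\sum_{l\le k\wedge\bar k}\#B_l\;u_{j_l}u_{j_l}^T,\qquad\bar A_k=\sum_{l\le k\wedge\bar k}\sum_{i\in B_l}u_iu_i^T .
\]
Given the ordering, $A_k-\bar A_k$ is a martingale whose $l$th increment has Frobenius norm at most $2n_l$. Burkholder's inequality in Hilbert space gives $\Es|A_k-\bar A_k|^4\le C(\sum_{l\le k}n_l^2)^2$. The blocks are disjoint, so $0\preceq\bar A_k\preceq\Gamma$ and $\tr\bar A_k\le N_k$. This gives $|\bar A_k|^2\le\min(|\lambda|^2,\lambda_1N_k)$. Thus $A_k$ satisfies the bound in (iii).

Finally, for $l\le l'$ the vector $b_l$ lies in the range of $P_{l'-1}$, so that $\langle b_l,b_{l'}\rangle=\langle b_l,u_{j_{l'}}\rangle$. Consequently,
\begin{equation}\label{doob}
|D_k|^2\le2\sum_{l\le l'\le k\wedge\bar k}w_lw_{l'}\langle b_l,u_{j_{l'}}\rangle^2\le2\tr(D_kA_k)\le2|D_k|\,|A_k| ,
\end{equation}
and $|D_k|\le2|A_k|$.
\end{proof}

\subsection{Decomposition along a fixed selection}

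Take the selection independent of $G$, and put $V_k=Y_{j_k}$. By Proposition~\ref{prop:sel}(ii), we have $\sum_i\f(Y_i)=(2/\eta)\Es\sum_kw_k\f(V_k)$. Hence
\begin{equation}\label{avg}
\Big\|\sum_i\f(Y_i)\Big\|_p\le\frac2\eta\,\Es\Big\|\sum_{k\le\bar k}w_k\f(V_k)\Big\|_p ,
\end{equation}
where the norms on the right are computed with the selection fixed. We keep it fixed from now on, except where $\Es$ appears.

Let $\A_k=\sigma(V_1,\dots,V_k)$, and let $\E_k$ be the corresponding conditional expectation. Put $\sigma_k=|b_k|$ and $\beta_k=\langle b_k,G\rangle$. Given $\A_{k-1}$, the law of $V_k$ is $\mathcal N(\beta_k,1-\sigma_k^2)$. Its density with respect to $\mu$ is
\begin{equation}\label{rho}
\rho_k(y)=(1-\sigma_k^2)^{-1/2}\exp\Big(\frac{y^2}2-\frac{(y-\beta_k)^2}{2(1-\sigma_k^2)}\Big),
\end{equation}
and $\E\rho_k(y)=1$ for every $y$. Define the cumulated density and the set where it is not too large:
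\[
\Lambda_k(y)=\sum_{l\le k\wedge\bar k}w_l\rho_l(y),\qquad O_k=\{y:\Lambda_k(y)\le4N_k\}.
\]
Both are $\A_{k-1}$-measurable. For $k\le\bar k$, set
\[
d_k=w_k\big((\f\mathbf 1_{O_k})(V_k)-\E_{k-1}(\f\mathbf 1_{O_k})(V_k)\big),\qquad\xi_k=w_kF(V_k)\ind{V_k\notin O_k}.
\]
Then
\begin{equation}\label{split}
\Big\|\sum_kw_k\f(V_k)\Big\|\le\Big\|\sum_kw_k\E_{k-1}\f(V_k)\Big\|+\Big\|\sum_kd_k\Big\|+\sum_k(\xi_k+\E_{k-1}\xi_k).
\end{equation}
We show that each of the three terms contributes at most $CT$ to \eqref{avg}. This will prove \eqref{goal}.

\subsection{The conditional means}

Let $\zeta_{k,\ell}=\E_{k-1}h_\ell(V_k)$. By Mehler's formula, for $\ell\ge1$ we have $\zeta_{k,\ell}=\sigma_k^\ell h_\ell(\beta_k/\sigma_k)$, to be read as $0$ if $\sigma_k=0$. This variable belongs to the $\ell$th Wiener chaos, and $\E\zeta_{k,\ell}\zeta_{l,\ell}=\langle b_k,b_l\rangle^\ell$. For $\ell\ge2$, Proposition~\ref{prop:sel}(i) gives
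\[
\E\Big(\sum_kw_k\zeta_{k,\ell}\Big)^2\le\eta^{\ell-2}\sum_{k,l}w_kw_l\langle b_k,b_l\rangle^2=\eta^{\ell-2}|D_m|^2 .
\]
By hypercontractivity (F2) and H\"older's inequality,
\[
\Big\|\sum_kw_k\zeta_{k,\ell}\Big\|_p\le((p\vee2)-1)^{\ell/2}\eta^{\ell/2-1}|D_m|,\qquad|c_\ell(f)|\le((p'\vee2)-1)^{\ell/2}\|f\|_{\bar p,\mu}.
\]
The expansion $\E_{k-1}f(V_k)=\sum_\ell c_\ell(f)\zeta_{k,\ell}$ holds for polynomials. It extends to all $f\in L^{\bar p}(\mu)$, because both sides are continuous from $L^{\bar p}(\mu)$ to $L^1(\P)$: indeed, $\|\zeta_{k,\ell}\|_1\le\eta^{\ell/2}$ and $p_*\eta<1$. The terms $\ell=0,1$ vanish for $f\in\F$. Therefore
\[
\Big\|\sum_kw_k\E_{k-1}\f(V_k)\Big\|_p\le\eta^{-1}\sum_{\ell\ge2}(p_*\eta)^{\ell/2}\,|D_m|\max_{f\in\F}\|f\|_{\bar p,\mu}.
\]
Since $\Es|D_m|\le C|n|$, Lemma~\ref{lem:indep}(c) bounds the $\Es$-expectation of the right side by $CT$.

\subsection{Domination of the martingale by a Poisson sum}

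Write $U\cx U'$ if $\E\psi(U)\le\E\psi(U')$ for all convex $\psi$. Define $\bar n(x)=n_k$ for $x\in(4N_{k-1},4N_k]$, with $N_0=0$. On the strip $\mathcal S=\R\times(0,4N_m]$, take a Poisson process with intensity $\mu(dy)\,dx/\bar n(x)$ whose points carry independent random signs $\eps$. Take it independent of $G$. For a measurable $Q\subset\mathcal S$, let
\[
J(Q)=\sum_{\text{points }(y,x)\in Q}\eps\,\bar n(x)\f(y).
\]
The sets
\[
Q_k=\{(y,x):y\in O_k,\ \Lambda_{k-1}(y)<x\le\Lambda_k(y)\},\qquad k\le\bar k,
\]
are disjoint subsets of $\mathcal S$, and $Q_k$ is $\A_{k-1}$-measurable. On $Q_k$ we have $x\le4N_k$, and hence $\bar n(x)\ge n_k\ge w_k$.

\paragraph{One step.} We claim that, conditionally on $\A_{k-1}$,
\begin{equation}\label{cx}
d_k\cx c\,J(Q_k),\qquad c=2e/(e-1).
\end{equation}
Let $U_1,U_2,\dots$ be conditionally independent copies of $w_k(\f\mathbf 1_{O_k})(V_k)$. Symmetrization gives $d_k\cx2\eps_1U_1$. Let $\nu$ be an independent Poisson variable of mean one, and put $\Sigma=\sum_{j\le\nu}\eps_jU_j$. Since $\E(\Sigma\mid\eps_1U_1)=(1-e^{-1})\eps_1U_1$, we get $d_k\cx c\Sigma$.

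Now $\Sigma$ is the sum of $\eps w_k\f(y)$ over a signed Poisson process on $O_k$ with intensity $\rho_k(y)\mu(dy)$. Give each point $y$ a mark $x$, uniform on the interval $(\Lambda_{k-1}(y),\Lambda_k(y)]$, whose length is $w_k\rho_k(y)$. This produces a Poisson process on $Q_k$ with intensity $\mu(dy)\,dx/w_k$. Retain each point with probability $w_k/\bar n(x)\le1$, and replace its weight $w_k$ by $\bar n(x)$. The resulting sum has the law of $J(Q_k)$, and its conditional expectation given the marked process is $\Sigma$. Jensen's inequality proves \eqref{cx}.

\paragraph{Iteration.} Put $Q_k^+=\mathcal S\setminus(Q_1\cup\dots\cup Q_k)$ and $\Psi_k=\E\|d_1+\dots+d_k+cJ(Q_k^+)\|^p$. Given $\A_{k-1}$, the sets $Q_k$ and $Q_k^+$ are fixed, and $d_k$, $J(Q_k)$, $J(Q_k^+)$ are independent. Also $J(Q_{k-1}^+)=J(Q_k)+J(Q_k^+)$. Thus \eqref{cx} gives $\Psi_k\le\Psi_{k-1}$. Since $J(Q_{\bar k}^+)$ is centered given $G$, we obtain
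\[
\Big\|\sum_kd_k\Big\|_p\le\Psi_{\bar k}^{1/p}\le\Psi_0^{1/p}=c\,\|J(\mathcal S)\|_p .
\]

\paragraph{Removing the Poisson variables.} The sum $J(\mathcal S)$ contains $\nu_k$ independent copies of $n_k\eps_1\f(Z_1)$ for each $k\le m$, where the $\nu_k$ are independent Poisson variables of mean $4$. Let $\Theta=\max_{k\le m}\lceil(\nu_1+\dots+\nu_k)/k\rceil$. List the terms by increasing $k$. There are at most $\Theta m$ of them, and the weight of the $j$th is at most $n_{\lceil j/\Theta\rceil}$.

Condition on $(\nu_k)$. By the contraction principle, the $L^p$ norm of $J(\mathcal S)$ is at most that of a sum of $\Theta$ independent copies of $\sum_kn_k\eps_k\f(Z_k)$. It is therefore at most $\Theta T$. Doob's inequality for the reversed martingale of averages gives $\|\Theta\|_p\le1+p'\|\nu_1\|_p$. We conclude that $\|\sum_kd_k\|_p\le CT$.

\subsection{The overflow}

We have $\sum_k\E_{k-1}\xi_k=\int FX\,d\mu$, where
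\[
X(y)=\sum_{k\le\bar k}w_k\rho_k(y)\ind{\Lambda_k(y)>4N_k}.
\]
Write $[\,\cdot\,]_a$ for the norm of $L^a(\P\otimes\mu)$. We shall prove that
\begin{equation}\label{overflow}
\Es[X]_{p_*}\le Cn_1 .
\end{equation}

For $r\ge0$, let $\tau_r=2^rn_1$ and let $k_r$ be the largest $k\le m$ with $N_k\le\tau_r$. Put $\Delta_r=\Lambda_{k_r}-\E\Lambda_{k_r}$, and note that $\E\Lambda_{k_r}(y)\le\tau_r$. Suppose that $X(y)>0$. Let $k\le\bar k$ be the last index with $\Lambda_k(y)>4N_k$, and choose $r$ with $\tau_r/2<N_k\le\tau_r$. Then $X(y)\le\Lambda_{k_r}(y)$ and $\Lambda_{k_r}(y)>2\tau_r$. It follows that $\Delta_r(y)>\tau_r$ and $X(y)\le2\Delta_r(y)$. In all cases, therefore,
\begin{equation}\label{dyadic}
X\le2\sum_{r\ge0}\Delta_r^8\,\tau_r^{-7}.
\end{equation}

Let $a=8p_*$, and let $\dot\rho_l$ be the derivative of \eqref{rho} with respect to $\beta_l$. Write $\beta_l=\sigma_lx$ with $x$ standard normal. The exponent in \eqref{rho} is then
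\[
\frac{2\sigma_lxy-\sigma_l^2(x^2+y^2)}{2(1-\sigma_l^2)}\le\sqrt\eta\,(x^2+y^2).
\]
So $|\dot\rho_l(y)|\le3(|x|+|y|)e^{\sqrt\eta(x^2+y^2)}$. As $a\sqrt\eta=1/4$, this gives $[\dot\rho_l]_a\le C$.

Viewed as a function of $G$, the variable $\Lambda_k(y)$ has gradient $\sum_{l\le k\wedge\bar k}w_l\dot\rho_l(y)b_l$. Testing against a unit vector and using the Cauchy--Schwarz inequality, we find
\[
|\nabla\Lambda_k(y)|^2\le|D_k|\sum_{l\le k\wedge\bar k}w_l\dot\rho_l(y)^2 .
\]
Apply the Gaussian Poincar\'e inequality (F3) for each $y$, and then the triangle inequality in $L^{a/2}(\P\otimes\mu)$. This yields $[\Delta_r]_a^2\le C|D_{k_r}|\tau_r$. By \eqref{dyadic} and Proposition~\ref{prop:sel}(iii),
\[
\Es[X]_{p_*}\le C\sum_{r\ge0}\Es|D_{k_r}|^4\,\tau_r^{-3}\le C\sum_{r\ge0}n_1^2/\tau_r\le Cn_1 ,
\]
which is \eqref{overflow}.

H\"older's inequality gives $\|\int FX\,d\mu\|_p\le\|F\|_{p,\mu}[X]_{p_*}$, and Lemma~\ref{lem:indep}(b) gives $n_1\|F\|_{p,\mu}\le2T$. Hence $\Es\|\sum_k\E_{k-1}\xi_k\|_p\le CT$. Moreover, each $V_k$ has law $\mu$, so that for $x>0$,
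\[
\P\big(\max_k\xi_k>x\big)\le1\wedge\sum_{k\le m}\P(n_kF(Z_k)>x)\le2\,\P\big(\max_{k\le m}n_kF(Z_k)>x\big).
\]
Thus $\|\max_k\xi_k\|_p\le4T$, again by Lemma~\ref{lem:indep}(b). Lemma~\ref{lem:adapted} now gives $\Es\|\sum_k\xi_k\|_p\le CT$. This bounds the last term of \eqref{split}, and Theorem~\ref{thm:comp} is proved.\qed

\section{Proof of the limit theorems}\label{sec:limit}

\subsection{Transfer of tightness}

Let $\F_\delta=\{f-g:f,g\in\F,\ \|f-g\|_{2,\mu}<\delta\}$. A sequence of linear processes $X_m$ is called \emph{asymptotically equicontinuous} if $\|X_m\|_{\F_{\delta_m}}\to0$ in probability whenever $\delta_m\downarrow0$. Put
\[
\W_m(f)=s_m^{-1}\sum_k\lambda_kf(Z_k).
\]

\begin{proposition}\label{prop:transfer}
Assume \eqref{S}, and let $\F$ be an admissible Donsker class. If $\W_m$ is asymptotically equicontinuous, then $\G_m$ converges weakly in $\ell^\infty(\F)$ to a tight centered Gaussian process with covariance \eqref{K}.
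\end{proposition}

\begin{proof}
Let $\delta_m\downarrow0$ and $a_k=\lambda_k/s_m$, so that $|a|=O(1)$. By (F4), $\P(F(Z)>x)\le Cx^{-2}$. A union bound shows that $\max_ka_kF(Z_k)$ is bounded in $L^{7/4}$. Apply (F5) to the difference of two independent copies of $\W_m$, and then Jensen's inequality. It follows that $\|\W_m\|_{\F_{\delta_m}}$ is bounded in $L^{7/4}$, and hence that it tends to $0$ in $L^{3/2}$.

Since $|c_1(g)|\le\delta_m$ on $\F_{\delta_m}$, Theorem~\ref{thm:comp} gives
\[
\E\|\G_m\|_{\F_{\delta_m}}\le C_{3/2}\big\|\|\W_m\|_{\F_{\delta_m}}\big\|_{3/2}+\delta_m\Big(s_m^{-2}\sum_{i,j}\Gamma_{ij}\Big)^{1/2}\to0 .
\]
We conclude by Proposition~\ref{prop:fidi} and (F4).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}}

Assume (b), \eqref{V} and \eqref{H2}, and take $s_m=m/r_m$. We have
\[
\W_m(f)=s_m^{-1}\sum_{k\le m}f(Z_k)+\sum_{k\le m}\frac{\lambda_k-1}{s_m}f(Z_k).
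\]
The first process is asymptotically equicontinuous, because $\F$ is Donsker and $s_m\ge\sqrt m$. By \eqref{Vspec}, the coefficient vector of the second has norm $o(1)$. Applying \eqref{M} to its positive and negative parts shows that the second process tends to $0$ in probability, uniformly on $\F$. Proposition~\ref{prop:transfer} gives (a).

Conversely, assume (a). The choice $\Gamma=I_m$ shows that $\F$ is Donsker. Suppose that \eqref{M} fails. Then there are $c>0$ and finitely supported nonnegative vectors $a^{(j)}$ such that
\[
|a^{(j)}|\le1/j,\qquad\P\Big(\Big\|\sum_ka_k^{(j)}f(Z_k)\Big\|_\F>j\Big)>c .
\]
Put $e_k^{(j)}=\lfloor a_k^{(j)}\sqrt{m_j}\rfloor$. As the envelope is finite, we can choose $m_j$ increasing so fast that $\sum_ke_k^{(j)}\le m_j$ and that the last inequality still holds with $e_k^{(j)}/\sqrt{m_j}$ in place of $a_k^{(j)}$.

Let $\Gamma^{(m_j)}$ be block diagonal, with all-ones blocks of sizes $e_k^{(j)}$ completed by an identity block. Let $\Gamma^{(m)}=I_m$ for all other $m$. The off-diagonal entries of $\Gamma^{(m_j)}$ are $0$ or $1$, and their sum is at most $m_j/j^2$. So \eqref{V} and \eqref{H2} hold, with $\theta=0$ and $r_m\sim\sqrt m$.

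For $m=m_j$, the process $m^{-1/2}\sum_if(Y_i)$ is the sum of two terms. The identity block contributes a term that is bounded in probability, since $\F$ is Donsker. The other blocks contribute a term whose norm exceeds $j$ with probability greater than $c$. This contradicts (a).\qed

\subsection{Proof of Theorem~\ref{thm:gen}}

We check the assumptions of Proposition~\ref{prop:transfer}. In case (ii) they follow from (F6), since $|\lambda|=O(s_m)$ and $\lambda_1=o(s_m)$.

In case (i), we use the summation by parts that underlies the classical multiplier inequality \cite[Section~2.9]{VW}. Let $S_k(g)=\sum_{l\le k}g(Z_l)$ and $\eps>0$. By (F4), there are $\delta>0$ and $k_0$ such that $\E\|S_k\|_{\F_\delta}\le\eps\sqrt k$ for all $k\ge k_0$. With $\lambda_{m+1}=0$,
\[
s_m\E\|\W_m\|_{\F_\delta}\le\sum_{k\le m}(\lambda_k-\lambda_{k+1})\E\|S_k\|_{\F_\delta}\le2k_0\lambda_1\E F(Z)+\eps\sum_{k\le m}\lambda_k/\sqrt k .
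\]
Divide by $s_m$, let $m\to\infty$ and then $\eps\to0$.\qed

\subsection{Proof of Corollary~\ref{cor:COR}}

By right-continuity, all suprema may be taken over rational $t$. The class $\{f_t\}$ has bracketing numbers $O(\eps^{-2})$, so Theorem~\ref{thm:gen}(ii) gives the unweighted convergence. The weighted process thus converges on each interval $[\tau,1-\tau]$.

Let $L_j=2^jq(2^{-j})^2$. On $[2^{-j-1},2^{-j}]$ we have $L_{j+1}/2\le q(t)^2/t\le2L_j$. So \eqref{COR} implies that $\sum_je^{-cL_j}<\infty$ for all $c>0$, and that $\sqrt t/q(t)\to0$ as $t\to0$. Use $|c_1(f_t)|\le\sqrt t$ for the linear term. For the remainder, use Theorem~\ref{thm:comp} with $p=3/2$ and Lemma~\ref{lem:tail}(a). Since $|\lambda|=O(s_m)$, we obtain
\[
\lim_{\tau\to0}\,\sup_m\,\E\sup_{0<t\le\tau}|\G_m(f_t)|/q(t)=0 .
\]
Replacing $Y$ by $-Y$ gives the same statement near $t=1$. The weighted process is therefore asymptotically tight in $\ell^\infty(0,1)$, and Proposition~\ref{prop:fidi} identifies its limit.\qed

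\appendix

\section{Technical results for proving the comparison inequality}

We use the notation of Section~\ref{sec:proof}.

\begin{lemma}\label{lem:indep}
Let $\F$ be a finite class of centered functions in $L^p(\mu)$, and let $\f^\circ=(f^\circ)_{f\in\F}$. Then
\begin{itemize}
\item[(a)] $T(\f)\le4\|\sum_k\lambda_k\f(Z_k)\|_p$;
\item[(b)] $\|\max_kn_kF(Z_k)\|_p\le2T(\f)$;
\item[(c)] $|n|\max_{f\in\F}\|f\|_{\bar p,\mu}\le CT(\f)$;
\item[(d)] $T(\f^\circ)\le CT(\f)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) As $\sum_k\lambda_k=m$, the vector $(1,\dots,1)$ is the average of the permutations of $\lambda$. Since $n_k\le\lambda_k+1$, contraction and convexity give $T(\f)\le2\|\sum_k\lambda_k\eps_k\f(Z_k)\|_p$. Removing the signs costs another factor $2$.

(b) This is L\'evy's inequality.

(c) Khintchine's inequality and the concavity of $x\mapsto x^{\bar p/2}$ give, for $f\in\F$,
\[
C\,T(\f)^{\bar p}\ge\E\Big(\sum_kn_k^2f(Z_k)^2\Big)^{\bar p/2}\ge|n|^{\bar p}\,\E|f(Z)|^{\bar p}.
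\]

(d) We have $T(\f^\circ)\le T(\f)+|n|\,\|Z\|_p\max_f|c_1(f)|$ and $|c_1(f)|\le C\|f\|_{\bar p,\mu}$. Now use (c).
\end{proof}

The next inequality goes back to Burkholder \cite{Bur}.

\begin{lemma}\label{lem:adapted}
For a finite adapted sequence of nonnegative variables $\xi_k\in L^p$,
\[
\Big\|\sum_k\xi_k\Big\|_p\le C\Big(\Big\|\sum_k\E_{k-1}\xi_k\Big\|_p+\big\|\max_k\xi_k\big\|_p\Big).
\]
\end{lemma}

\begin{proof}
Let $R_k=\sum_{l\le k}\xi_l$, let $R$ be the total sum, and put $\bar R=\sum_k\E_{k-1}\xi_k$ and $\xi^*=\max_k\xi_k$. Then
\[
R^p\le p\sum_k\xi_kR_k^{p-1}\le p2^p\sum_k\xi_k\big(R_{k-1}^{p-1}+\xi_k^{p-1}\big).
\]
Taking expectations and using H\"older's inequality, we obtain
$\|R\|_p^p\le p2^p(\|\bar R\|_p\|R\|_p^{p-1}+\|R\|_p\|\xi^*\|_p^{p-1})$. One of the two terms on the right is at least half of the left side, and the claim follows.
\end{proof}

\section{Weighted tails of a weighted i.i.d.\ empirical process}

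\begin{lemma}\label{lem:tail}
For a finitely supported nonnegative vector $a$ with $|a|\le1$, let $S(t)=\sum_ka_kf_t(Z_k)$. Let $q$ be positive and nondecreasing on $(0,1/2]$, and put $L_j=2^jq(2^{-j})^2$.
\begin{itemize}
\item[(a)] If $\sum_je^{-cL_j}<\infty$ for all $c>0$, then $\|\sup_{0<t\le\tau}|S(t)|/q(t)\|_{3/2}\to0$ as $\tau\to0$, uniformly in $a$.
\item[(b)] For $q_0(t)=(t\log\log(e^e/t))^{1/2}$, the norm $\|\sup_{0<t\le1}|S(t)|/q_0(t)\|_{3/2}$ is bounded by an absolute constant.
\end{itemize}
\end{lemma}

\begin{proof}
Put $t_j=2^{-j}$ and $q_j=q(t_j)$. Let $j_0\ge2$ be such that $L:=\inf_{j\ge j_0}L_j\ge1$. For $j\ge j_0$, divide the indices with $a_k>0$ into three groups:
\[
a_k\le t_j/q_j,\qquad t_j/q_j<a_k\le q_j,\qquad a_k>q_j .
\]
Let $S_{j,1},S_{j,2},S_{j,3}$ be the corresponding parts of $S$, and put $\chi_{j,i}=q_j^{-1}\sup_{t\le2t_j}|S_{j,i}(t)|$. Then
\[
\sup_{0<t\le2t_{j_0}}|S(t)|/q(t)\le\sum_{i=1}^3\sup_{j\ge j_0}\chi_{j,i}.
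\]
Each $M(t)=S_{j,i}(t)/(1-t)$ is a martingale in $t\in[0,1)$, and $2t_j\le1/2$.

\emph{First group.} Let $v\in(0,1]$ and $\vartheta=vq_j/t_j$, so that $\vartheta a_k\le1$. Apply Doob's inequality to $\exp(\pm\vartheta M/2)$ and use $e^z\le1+z+z^2$ for $|z|\le1$. This gives $\P(\chi_{j,1}>x)\le2\exp(-L_j(vx/2-2v^2))$. With $v=\min(x/8,1)$, we get
\begin{equation}\label{small}
\P\Big(\sup_{j\ge j_0}\chi_{j,1}>x\Big)\le2\sum_{j\ge j_0}\exp\big(-L_j\min(x^2/32,x/4)\big).
\end{equation}
For $x\ge8$, the right side is at most $2e^{-(x-8)/4}\sum_{j\ge j_0}e^{-2L_j}$.

\emph{Second group.} Put $x_{jk}=t_j/a_k^2$, a geometric sequence in $j$. In this group, $1/L_j\le\min(x_{jk},1/x_{jk})$. By Doob's inequality in $L^2$,
\[
\sum_{j\ge j_0}\E\chi_{j,2}^2\le C\sum_{j\ge j_0}\ \sum_{k\text{ in group }2}\frac{a_k^2}{L_j}\le CL^{-1/2}\sum_ka_k^2\sum_j\min(x_{jk},1/x_{jk})^{1/2}\le CL^{-1/2}.
\]

\emph{Third group.} Here $x_{jk}<1/L_j\le1$. By Doob's inequality and the von Bahr--Esseen inequality in $L^{3/2}$,
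\[
\sum_{j\ge j_0}\E\chi_{j,3}^{3/2}\le C\sum_{j\ge j_0}\ \sum_{k\text{ in group }3}t_j(a_k/q_j)^{3/2}\le CL^{-3/4}\sum_ka_k^2\sum_{j:\,x_{jk}\le1}x_{jk}^{1/4}\le CL^{-3/4}.
\]

In case (a), $L\to\infty$ as $j_0\to\infty$, and the $L^{3/2}$ norm of $\sup_{j\ge j_0}\chi_{j,1}$ tends to $0$ by \eqref{small} and dominated convergence. In case (b), $q_0$ is nondecreasing, $L_j=\log(e+j\log2)\ge1$ and $\sum_je^{-2L_j}<\infty$. The choice $j_0=2$ handles $t\le1/2$. On $[1/2,1]$, the weight $q_0$ is bounded below, and Doob's inequality for the reversed martingale $S(t)/t$ completes the proof.
\end{proof}

\section{Useful auxiliary results}\label{app:quoted}

Besides the classical inequalities named in the proofs, we use the following facts.

\begin{itemize}
\item[(F1)] \cite[Theorems~5.2.7 and 6.2.3]{NP}. Consider sequences of multiple Wiener--It\^o integrals of orders $\ell=1,\dots,L$, with symmetric kernels $g_{m,\ell}$ and convergent variances. If $|g_{m,\ell}\otimes_rg_{m,\ell}|\to0$ for all $1\le r<\ell\le L$, they converge jointly to independent centered normal variables.

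\item[(F2)] \cite[Section~2.8]{NP}. If $U$ belongs to the $\ell$th Wiener chaos and $r\ge2$, then $\|U\|_r\le(r-1)^{\ell/2}\|U\|_2$.

\item[(F3)] \cite[Theorem~2.2]{Pis}. If $\psi$ is $C^1$ on $\R^m$, $\psi(G)$ is integrable and $r\ge1$, then $\|\psi(G)-\E\psi(G)\|_r\le\frac\pi2\|Z\|_r\,\||\nabla\psi(G)|\|_r$.

\item[(F4)] \cite[Section~1.5 and Lemma~2.3.11]{VW}. An admissible Donsker class is totally bounded in $L^2(\mu)$, its envelope satisfies $\P(F(Z)>x)=o(x^{-2})$, and $\E\|n^{-1/2}\sum_{k\le n}f(Z_k)\|_{\F_{\delta_n}}\to0$ whenever $\delta_n\downarrow0$. On a totally bounded class, finite-dimensional convergence and asymptotic equicontinuity imply weak convergence to a tight limit.

\item[(F5)] (Hoffmann-J\o rgensen; \cite[Proposition~6.8]{LT}.) Let $U_k$ be finitely many independent symmetric random vectors, and let $r>0$. If $\P(\|\sum_kU_k\|>t_0)\le(8\cdot3^r)^{-1}$, then $\E\|\sum_kU_k\|^r\le2\cdot3^r(\E\max_k\|U_k\|^r+t_0^r)$.

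\item[(F6)] (\cite[Theorems~2.11.1 and 2.11.9]{VW}, applied to the summands $a_{m,k}f(Z_k)$.) An admissible class as in Theorem~\ref{thm:gen}(ii) is Donsker, and $\sum_ka_{m,k}f(Z_k)$ is asymptotically equicontinuous whenever $\sum_ka_{m,k}^2=O(1)$ and $\max_k|a_{m,k}|\to0$.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{Arc} Arcones, M.~A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.} 22, 2242--2274.
\bibitem{AS} Azriel, D. and Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. \emph{J. Amer. Statist. Assoc.} 110, 1217--1228.
\bibitem{BenH} Ben Hariz, S. (2005). Uniform CLT for empirical process. \emph{Stochastic Process. Appl.} 115, 339--358.
\bibitem{BH} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. Ser. B} 57, 289--300.
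\bibitem{BT} Bourgain, J. and Tzafriri, L. (1987). Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.} 57, 137--224.
\bibitem{Buc} Buchsteiner, J. (2018). The function-indexed sequential empirical process under long-range dependence. \emph{Bernoulli} 24, 2154--2175.
\bibitem{Bur} Burkholder, D.~L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.
\bibitem{CETW} Chen, Y., Epperly, E.~N., Tropp, J.~A. and Webber, R.~J. (2022). Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503.
\bibitem{CCHM} Cs\"org\H{o}, M., Cs\"org\H{o}, S., Horv\'ath, L. and Mason, D.~M. (1986). Weighted empirical and quantile processes. \emph{Ann. Probab.} 14, 31--85.
\bibitem{CM} Cs\"org\H{o}, S. and Mielniczuk, J. (1996). The empirical process of a short-range dependent stationary sequence under Gaussian subordination. \emph{Probab. Theory Related Fields} 104, 15--25.
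\bibitem{DT} Dehling, H. and Taqqu, M.~S. (1989). The empirical process of some long-range dependent sequences with an application to $U$-statistics. \emph{Ann. Statist.} 17, 1767--1783.
\bibitem{DR} Delattre, S. and Roquain, E. (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. \emph{Bernoulli} 22, 302--324. Numbering refers to arXiv:1210.2489.
\bibitem{HRS} Haghtalab, N., Roughgarden, T. and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. arXiv:2102.08446.
\bibitem{Hou} Hou, J. (2019). Empirical process of multivariate Gaussian under general dependence. arXiv:1910.09319.
\bibitem{HS} Huo, W. and Shimizu, Y. (2023). A tail estimate for empirical processes of multivariate Gaussian under general dependence. arXiv:2303.11635.
\bibitem{Jun} Junge, M. (2002). Doob's inequality for non-commutative martingales. \emph{J. Reine Angew. Math.} 549, 149--190.
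\bibitem{KW} Kwapie\'n, S. and Woyczy\'nski, W.~A. (1992). \emph{Random Series and Stochastic Integrals: Single and Multiple}. Birkh\"auser.
\bibitem{LT86} Ledoux, M. and Talagrand, M. (1986). Conditions d'int\'egrabilit\'e pour les multiplicateurs dans le TLC banachique. \emph{Ann. Probab.} 14, 916--921.
\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem{MPZ} Mansanarez, P., Poly, G. and Zheng, G. (2026). Breuer--Major--Donsker invariance principle. arXiv:2607.11469.
\bibitem{NP} Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\bibitem{OR} O'Reilly, N.~E. (1974). On the weak convergence of empirical processes in sup-norm metrics. \emph{Ann. Probab.} 2, 642--651.
\bibitem{Pis} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241. Springer.
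\bibitem{VW} van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

\end{document}
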